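# The Cost of Limited Storage in Determining Dependence Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard methods for finding a dependence tree on $N$ discrete features keep counters for all pairs of features. This paper determines how many samples are needed when that table cannot be stored. The features take a bounded number of values, and independent samples from an unknown tree distribution are read once. With $M$ bits of storage, the number of samples necessary and sufficient for Kullback–Leibler error $\varepsilon\le1$ is $N/\varepsilon+N^3/(\varepsilon M)$. All bounds hold up to factors polylogarithmic in $N$ and $1/\varepsilon$, and sufficiency requires $M$ to exceed $N$ by such a factor.

We also determine the trade-off for errors up to a small multiple of $N$, and for distributions in which each feature depends on a bounded number of predecessors in a known order. The lower bounds rest on a one-pass memory–sample trade-off for noisy parities of any fixed size, which is tight up to logarithms at every noise level.

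**Keywords:** Dependence trees, probability distribution, approximation, limited storage, sample complexity, correlation detection, sparse parity.

## 1 Introduction

A pattern classifier must learn the distribution $P$ of a vector of $N$ discrete features from training samples. Since $P$ is too large to tabulate, one settles for an approximation $P_a$, whose error is measured by

$$I(P,P_a)=\sum_xP(x)\log\frac{P(x)}{P_a(x)}.\tag{1}$$

Chow and Liu [4] showed that the best approximation of tree type is given by a maximum spanning tree, with mutual informations as edge weights. Valiveti and Oommen [17] began from the observation that both samples and storage are scarce, and made the weights cheaper to compute by using a chi-squared statistic. Both procedures maintain about $N^2$ counters in order to produce an answer of size about $N$. It is natural to ask whether some other statistic, or an entirely different procedure, could dispense with this table.

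We show that storage can be saved, but only at a definite price in samples. Suppose that $P$ is of tree type and that the samples are read once by a machine with $M$ bits. Assume that $M$ exceeds $N$ by a polylogarithmic factor. Up to logarithmic factors, the number of samples necessary and sufficient for error $\varepsilon\le1$ is

$$\frac N\varepsilon+\frac{N^3}{\varepsilon M}.\tag{2}$$

Thus any procedure that uses as few samples as that of Chow and Liu needs essentially as much storage. A machine with little more room than the answer occupies needs about $N$ times as many samples.

Formula (2) is a case of a more general law. Let each feature depend on at most $d$ predecessors in a known order, where $d$ is fixed. For all $\varepsilon$ up to a small multiple of $N$, the number of samples is

$$\frac N\varepsilon\left(1+\frac{N^{d+1}}{M+(\varepsilon M/N)^{d+1}}\right).\tag{3}$$

With $d=1$, this also holds for trees, with no order given. The two terms of the denominator describe two uses of storage: keeping counters for some of the marginals, and keeping the raw samples of some of the features. No method improves on the better of these by more than logarithmic factors.

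### 1.1 Earlier Techniques

With unrestricted storage, about $N/\varepsilon$ samples are necessary and sufficient for tree distributions. See Bhattacharyya, Gayen, Price and Vinodchandran [1] and, for binary features in total variation, Daskalakis and Pan [7]. These analyses compare all edge weights on the same samples, which a small machine cannot do.

The closest lower bound is due to Dagan and Shamir [6], who strengthened work of Shamir [16]. They consider one hidden parity with correlation $\rho$. They prove that the product of samples, storage and passes is at least the number of candidate parities divided by $\rho^2$, up to logarithms. Their theorem requires $\rho$ to be below a fixed inverse power of the number of candidates. Learning a tree to constant error involves much larger correlations, of order $N^{-1/2}$, and above that order the product bound for pairs ceases to be true.

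A second line of work starts from Raz's theorem on parity learning [14]. It treats sparse parities [9, 13] and noisy parities [8], and its sample bounds are determined only up to constant factors in the exponent. To our knowledge, Theorem 1 below is the first trade-off for parities of fixed size that is tight, up to logarithms, for all correlations.

Truncating large likelihood ratios along a computation is an idea present in [6, 14]. The new step here is to truncate separately on every dyadic time scale. This exploits the fact that a machine must forget, which a reduction to communication does not capture.

Section 2 defines the problem. Section 3 proves the lower bounds, including one for several passes whose proof is in the Appendix. Section 4 gives a polynomial-time procedure that attains (3).

## 2 Dependence Tree Approximation with Limited Storage

Each feature takes $k\ge2$ values, and $k$ and $d$ are constants. We study two families of distributions.

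* $\mathcal T$ consists of the distributions that factor along some spanning tree. For this family we put $d=1$.
* $\mathcal O_d$ consists of the distributions $P(x)=\prod_vP(x_v\mid x_{A_v})$, with unknown sets $A_v\subseteq\{1,\dots,v-1\}$ of size at most $d$.

A *candidate* is a pair of features in the first case, and a permitted pair $(v,A)$ in the second. A *structure* is a spanning tree in the first case, and a choice of one candidate for each $v$ in the second. There are at most $N^{d+1}$ candidates, and the structures are the bases of a matroid of rank at most $N$. A set of candidates *spans* $e$ if it contains a path between the ends of $e$ or, in the second case, a candidate with the same $v$.

Regard an edge $\{u,v\}$ as $(v,\{u\})$. For $e=(v,A)$ put

$$i_e(x)=\log\frac{P(x_v,x_A)}{P(x_v)P(x_A)},\qquad I^*(e)=\mathbb E_P\,i_e .$$

Let $P_B$ be the product of the conditional probabilities of $P$ along a structure $B$.

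**Theorem 0** (Chow and Liu [4])

If $P=P_{B^*}$, then for every structure $B$,

$$I(P,P_B)=\sum_{e\in B^*}I^*(e)-\sum_{e\in B}I^*(e).$$

**Proof:** On the support of $P$, we have $P_B(x)=\prod_vP(x_v)\exp\sum_{e\in B}i_e(x)$. Substitute this in (1). □

A *one-pass learner with $M$ bits* reads independent samples $X^1,\dots,X^s$. It starts in a fixed state $U_0$. Its state $U_t$ takes at most $2^M$ values, and is an arbitrary function of $t$, $U_{t-1}$, the whole of $X^t$, and fresh random bits. A $p$-pass learner reads the same sequence $p$ times.

The output $P_a$ is any distribution determined by the final state, and need not be of tree type. The learner *has error $\varepsilon$* on a family if, for every $P$ in the family, $I(P,P_a)\le\varepsilon$ with probability at least $2/3$.

Throughout, $N$ is sufficiently large and $\Lambda=\log(N+N/\varepsilon)$. The letters $K$ and $c$ denote positive constants that depend only on $k$ and $d$, and may change from line to line. We write $a\lesssim b$ for $a\le K\Lambda^Kb$.

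## 3 The Storage Needed to Detect a Dependence

We first isolate a single dependence. Fix $r=d+1\ge2$, and take $r$ disjoint groups of $n$ features with values $\pm1$. In this section a candidate $e$ consists of one feature from each group, so there are $n^r$ candidates. Write $\phi_e(x)=\prod_{i\in e}x_i$. Let $P_0$ be the uniform distribution, and let

$$P_e(x)=P_0(x)\,(1+\rho\,\phi_e(x)),\qquad 0<\rho\le1 .$$

For $r=2$, the chi-squared metric of [17] equals $\rho^2$ on the pair $e$ and vanishes on all other pairs. We allow each sample to carry further coordinates, independent of these features and with a fixed distribution. In a single pass they act as random bits.

A learner *detects* the dependence if the total variation distance between its final states under $P_e$ and under $P_0$, averaged over $e$, is at least $1/4$. This is a weaker requirement than identifying $e$.

Until Theorem 3, $n$ is large, $\Lambda$ stands for $\log(n/\rho)$, and probabilities refer to $P_0$ unless stated otherwise. Put $\gamma=e^{-10r\Lambda}$. Since $I(P_e,P_0)\le\rho^2$, Pinsker's inequality shows that detection always requires

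$$s\ge1/(8\rho^2).\tag{4}$$

The first two lemmas concern weighted counters over $\tau\le e^{r\Lambda}$ samples. Let $(\mathcal F_t)$ be a filtration such that $X^t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Let the weights $w_t(e)\in[-2,2]$ be $\mathcal F_{t-1}$-measurable. For each candidate $e$ and feature $i$, define

$$Z_e=\rho\sum_{t=1}^{\tau}w_t(e)\phi_e(X^t),\qquad g^i_t=\big(w_t(e)\,\phi_{e\setminus i}(X^t)\big)_{e\ni i}.\tag{5}$$

Lemma 1 is an upper restricted-isometry bound with adaptive weights. Its proof uses Maurey's sampling argument, as in [10, 15].

**Lemma 1**

There is an event $\mathcal B$ of probability at most $\gamma$ outside which the following holds. For every feature $i$, every $D$, and every vector $a$ with $D$ entries equal to $\pm1$ and the others zero,

$$\sum_t\langle g_t^i,a\rangle^2\le K\Lambda^3D(\tau+D).$$

**Proof:** Let $\lambda$ range over $1,\frac12,\frac14,\dots$, down to the first value below $n^{-r}$. For each $\lambda$, consider all lists $\sigma$ of $h=\lceil K\Lambda/\lambda^2\rceil$ signed coordinates, with repetition allowed. Let $\sigma(g)$ be the average of the corresponding signed entries of a vector $g$.

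If adapted indicators $\xi_t$ have conditional means $\pi_t$, then $\exp\sum(\xi_t-2\pi_t)$ is a supermartingale. Hence $\sum\xi_t\le2\sum\pi_t+y$ except with probability $e^{-y}$. There are at most $(2n^r)^h$ lists. So, outside an event of probability $\gamma$, for all $i$, $\lambda$ and $\sigma$,

$$\#\{t:|\sigma(g^i_t)|>\lambda/2\}\le2\sum_t\Pr\big(|\sigma(g^i_t)|>\lambda/2\mid\mathcal F_{t-1}\big)+K\Lambda^2/\lambda^2.\tag{6}$$

Fix such an outcome and a vector $a$. Draw the members of $\sigma$ independently from the signed support of $a$. For each fixed $g$ with entries in $[-2,2]$, Hoeffding's inequality gives $|\sigma(g)-\langle g,a\rangle/D|\le\lambda/4$ except with probability $1/\tau$. Averaging (6) over $\sigma$ therefore yields

$$\#\{t:|\langle g^i_t,a\rangle|>\lambda D\}\le2\sum_t\Pr\big(|\langle g^i_t,a\rangle|>\lambda D/4\mid\mathcal F_{t-1}\big)+3+K\Lambda^2/\lambda^2 .$$

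Distinct parities are orthogonal, so $\mathbb E[\langle g_t^i,a\rangle^2\mid\mathcal F_{t-1}]\le4D$. By Chebyshev's inequality, the right side is at most $K(\tau/D+\Lambda^2)/\lambda^2$.

Multiply by $(2\lambda D)^2$ and sum over the $O(\Lambda)$ values of $\lambda$. The terms below the last threshold are each at most 1, and contribute at most $\tau$. □

The next lemma limits the number of counters that a given amount of information can bias.

**Lemma 2**

Let $\nu$ be a probability measure on $\mathcal F_\tau$ whose divergence (1) from the original measure is at most $J$. Suppose that $\nu(\mathcal B)\le n^{-r}$. Then the $f$-th largest of the numbers $|\mathbb E_\nu Z_e|$, denoted $\beta_f$, satisfies

$$\beta_f^2\le K\Lambda^3\rho^2J\left(\frac\tau f+f^{-1/r}\right).\tag{7}$$

**Proof:** Take the $f$ candidates with the largest values. We assign each of them to one of its features.

Call a feature heavy if it lies in more than $f^{1-1/r}$ of these candidates. Each group has at most $f^{1/r}$ heavy features. Assign a candidate to a non-heavy feature if it has one, and otherwise to its feature in the first group. A heavy feature lies in at most $f^{(r-1)/r}$ candidates all of whose features are heavy. Thus every feature receives at most $f^{1-1/r}$ candidates.

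Let $a^i$ record the signs of $\mathbb E_\nu Z_e$ for the candidates assigned to $i$. Then

$$f\beta_f\le\rho\sum_{i,t}\mathbb E_\nu\big[X^t_i\,\langle g^i_t,a^i\rangle\big].\tag{8}$$

Let $\mu^t_i$ be the conditional mean of $X_i^t$ under $\nu$, given $\mathcal F_{t-1}$ and the coordinates of $X^t$ outside the group of $i$. These data determine $g_t^i$, so we may replace $X_i^t$ by $\mu_i^t$ in (8).

A distribution on $\{\pm1\}^n$ with mean $\mu$ has divergence at least $|\mu|^2/2$ from the uniform one. For each group, apply the chain rule for divergence, revealing that group last in every sample. Adding over the groups gives

$$\sum_{i,t}\mathbb E_\nu(\mu^t_i)^2\le2rJ .$$

On the other hand, Lemma 1 gives

$$\sum_{i,t}\mathbb E_\nu\langle g^i_t,a^i\rangle^2\le K\Lambda^3f(\tau+f^{1-1/r})+4\tau f^2\nu(\mathcal B),$$

and the last term is at most $4\tau f$. The Cauchy–Schwarz inequality applied to (8) proves (7). □

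We now relate an arbitrary one-pass learner to weighted counters. For $1\le t\le s$, let $\tau_t$ be the largest power of two dividing $t$, and let $W_t=(t-\tau_t,\,t]$. Define $C(0)=\emptyset$ and $C(t)=\{t\}\cup C(t-\tau_t)$. The windows $W_v$ with $v\in C(t)$ partition $(0,t]$, and there are at most $1+\log_2s$ of them. Put

$$\theta=\frac1{10(1+\log_2s)}.$$

Fix $e$. Starting from $\ell_0=1$, define functions of $U_t$ recursively by

$$b_t^e=\mathbb E\Big[\rho\sum_{u\in W_t}\ell_{u-1}\phi_e(X^u)\,\Big|\,U_t\Big],\qquad \ell_t=1+\sum_{v\in C(t)}\mathbb E[\,\bar b^e_v\mid U_t].\tag{9}$$

Here $\bar b$ is the point of $[-\theta,\theta]$ nearest to $b$. By construction, $|\ell_t-1|\le1/10$.

**Lemma 3**

The total variation distance between the distributions of $U_s$ under $P_e$ and under $P_0$ is at most

$$\frac1{20}+\sum_{t=1}^s\mathbb E\,(|b^e_t|-\theta)_+ .$$

**Proof:** Write $y_v=b^e_v-\bar b^e_v$. If $Y$ is determined by the history up to time $v\le t$, the Markov property gives $\mathbb E[Y\mid U_t]=\mathbb E[\mathbb E[Y\mid U_v]\mid U_t]$. Hence (9) can be rewritten as

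$$\ell_t=\mathbb E\Big[1+\rho\sum_{u\le t}\ell_{u-1}\phi_e(X^u)-\sum_{v\in C(t)}y_v\,\Big|\,U_t\Big].$$

Comparing this identity at times $t-1$ and $t$, we obtain

$$\mathbb E\big[\ell_{t-1}(1+\rho\phi_e(X^t))\mid U_t\big]-\ell_t=\mathbb E\Big[\sum_{v\in C(t)}y_v-\sum_{v\in C(t-1)}y_v\,\Big|\,U_t\Big].\tag{10}$$

An index $v$ belongs to $C(t)$ exactly when $v\le t<v+\tau_v$. It thus enters once and leaves at most once. The $L^1$ norms of (10) therefore sum to at most $2\sum_v\mathbb E|y_v|$.

The true likelihood ratio $L_t$ of $U_t$ satisfies $L_0=1$ and

$$L_t=\mathbb E[L_{t-1}(1+\rho\phi_e(X^t))\mid U_t].$$

This linear update does not increase $L^1$ norms, because $1+\rho\phi_e(X^t)$ is nonnegative, has mean one, and is independent of $U_{t-1}$. Therefore $\mathbb E|L_s-\ell_s|\le2\sum_v\mathbb E|y_v|$. The distance in question is $\frac12\mathbb E|L_s-1|$, and the lemma follows. □

**Theorem 1**

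Fix $r\ge2$. For all $0<\rho\le1$ and $M\ge1$, a one-pass learner with $M$ bits that detects the dependence needs

$$s\gtrsim\frac1{\rho^2}\left(1+\frac{n^r}{M+(\rho^2M)^r}\right).\tag{11}$$

If $M\ge K\Lambda$, this number of samples, multiplied by $K\Lambda^K$, suffices to identify $e$ with probability at least $2/3$.

**Proof:** For the lower bound we may assume $s\le n^r/\rho^2\le e^{r\Lambda}$. By Lemma 3, detection implies

$$\sum_t\sum_e\mathbb E(|b_t^e|-\theta)_+\ge n^r/5.\tag{12}$$

For fixed $t$, we have $b_t^e=\mathbb E[Z_e\mid U_t]$, where $Z_e$ has the form (5) on the window $W_t$. We divide the windows at the length $\tau_*=\theta^2/(80r\Lambda\rho^2)$.

Suppose that $\tau_t\le\tau_*$. Azuma's inequality gives $\Pr(|Z_e|>\theta)\le2\gamma$. Since $|Z_e|\le2s$, Jensen's inequality shows that all such windows together contribute at most $4s^2n^r\gamma<1$ to (12).

Suppose that $\tau_t>\tau_*$. Call a value $u$ of $U_t$ *ordinary* if

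$$\Pr(U_t=u)\ge2^{-M}\gamma\quad\text{and}\quad\Pr(\mathcal B\mid U_t=u)\le n^{-r}.$$

The other values have total probability at most $2n^r\gamma$. Over all windows they contribute at most $4s^2n^{2r}\gamma<1$.

Conditioning on an ordinary value gives a measure to which Lemma 2 applies with $J=M+10r\Lambda$. Thus $\beta_f\le\sqrt{A\tau_t/f}+\sqrt A\,f^{-1/(2r)}$, with $A\lesssim\rho^2M$. Summing each of these two terms over the $f$ for which it exceeds $\theta/2$, we find

$$\sum_f(\beta_f-\theta)_+\le\frac{4A\tau_t}\theta+\theta\Big(\frac{4A}{\theta^2}\Big)^r\lesssim\rho^2M\tau_t+(\rho^2M)^r .$$

There are at most $s/\tau_*\lesssim\rho^2s$ long windows, and $\sum_t\tau_t\le s(1+\log_2s)$. Hence (12) gives

$$n^r\lesssim\rho^2s\,\big(M+(\rho^2M)^r\big).$$

Together with (4), this proves (11).

For the upper bound, divide the candidates into blocks. For each block, read $K\Lambda/\rho^2$ fresh samples, and report $e$ if the average of $\phi_e$ exceeds $\rho/2$. By Hoeffding's inequality, all these decisions are correct with high probability. A block may consist of $\lfloor cM/\Lambda\rfloor$ arbitrary candidates, each with a counter. It may also be a product of $r$ sets of at most $c\rho^2M/\Lambda$ features, whose values are stored. The better choice gives the stated bound. □

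**Remark:** For pairs, the product of samples and storage needed is about $n^2/\rho^2$ as long as $M\le\min(n^2,\rho^{-4})$. For noiseless parities, the number of samples is about $1+(n/M)^r$.

Lemma 2 also gives a bound for several passes.

**Theorem 2**

Fix $r\ge2$. For all $0<\rho\le1$, a $p$-pass learner with $M$ bits that detects the dependence satisfies

$$psM\gtrsim\rho^{-2}\min(n^r,\ n/\rho^2).$$

**Proof:** See the Appendix. □

We return to the approximation of distributions. Any single weak dependence may be ignored at little cost, so we hide many of them at once.

**Theorem 3**

Let $0<\varepsilon\le cN$. Suppose that a learner with $M$ bits and $s$ samples has error $\varepsilon$ on $\mathcal O_d$, or on $\mathcal T$ with $d=1$. Then $s\gtrsim N/\varepsilon$, and the following hold.

1. If it makes one pass, then $s\gtrsim\dfrac N\varepsilon\cdot\dfrac{N^{d+1}}{M+(\varepsilon M/N)^{d+1}}$.
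2. If it makes $p$ passes, then $psM\gtrsim\dfrac N\varepsilon\min\Big(N^{d+1},\dfrac{N^2}\varepsilon\Big)$.

**Proof:** It suffices to treat binary features, since merging values cannot increase (1). Put $r=d+1$, $n=\lfloor N/(2r)\rfloor$ and $\rho^2=40\varepsilon/n\le1$. The two meanings of $\Lambda$ then agree up to a constant factor.

Form $r$ groups of $2n-1$ features, placing the last group at the end of the order. Choose a uniformly random sequence of disjoint sets $e_1,\dots,e_n$, each having one feature in every group. Let

$$P(x)=2^{-N}\prod_{j=1}^n(1+\rho\phi_{e_j}(x)).$$

This distribution belongs to $\mathcal O_d$, and to $\mathcal T$ when $d=1$.

Let $q_v$ be the conditional mean of $x_v$ given its predecessors under the output $P_a$, taken as zero where undefined. Let $v_j$ be the last feature of $e_j$. The chain rule and Pinsker's inequality give

$$I(P,P_a)\ge\frac12\sum_j\mathbb E_P\big(q_{v_j}-\rho\phi_{e_j\setminus v_j}\big)^2 .$$

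Say that $e_j$ is *found* if its expectation in this sum is less than $\rho^2/2$. When the learner succeeds, at most $4\varepsilon/\rho^2=n/10$ of the sets are not found. By symmetry, $e_1$ is found with probability at least $0.6$.

Fix $e_2,\dots,e_n$ so that this remains true. Then $e_1$ is uniform among $n^r$ candidates on the unused features of the groups. The remaining coordinates are independent of these and have a fixed distribution, so we are in the setting of Theorems 1 and 2.

Let $P'$ be $P$ with the factor for $e_1$ removed. The predecessors of $v_1$ have the same distribution under $P$ and $P'$. Thus the test for being found can be evaluated under $P'$, and applied to every candidate without knowing $e_1$.

For a given last feature $v$, the functions $\rho\phi_{e\setminus v}$ are at mutual distance $\sqrt2\rho$ in $L^2(P')$. So at most one of them passes the test, and any output passes at most $n$ candidates. If the samples come from $P'$, a random candidate therefore passes with probability at most $n^{1-r}$.

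The average total variation distance is consequently at least $0.6-n^{1-r}>1/4$. Apply (4) and Theorems 1 and 2. □

**Remark:** Suppose that a learner uses about $N/\varepsilon$ samples and polylogarithmically many passes. By part 2 it needs about $\min(N^{d+1},N^2/\varepsilon)$ bits. The first quantity is the size of the table of marginals of order $d+1$, and the second is the size of the entire training set.

## 4 A Matching Training Procedure

An obvious plan is to estimate the weights one block at a time, on fresh samples. This does not attain (3). Weights estimated from different batches of $m$ samples have independent errors, which can be of order $m^{-1/2}$, whereas we can afford a loss of only about $1/m$ per edge.

We shall instead find a small set of *anchors*, which are measured in every batch. Comparison with an anchor transfers the weight of a candidate to one common batch. The anchors are found by random sampling in the manner of Clarkson [5] and of Karger, Klein and Tarjan [12].

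Let $P=P_{B^*}$. A *batch* consists of $m=\lceil N\Lambda^4/\varepsilon\rceil$ samples. Let $\hat I(e)$ be the empirical mutual information of $e$ in a batch, computed to within $1/m$. A set $R$ *covers* $e$ in that batch if $\{f\in R:\hat I(f)\ge\hat I(e)\}$ spans $e$.

In a *sweep*, the candidates are divided into blocks. For each block we read $T=\lceil\Lambda^4\rceil$ fresh batches, and obtain $\hat I$ in each of them for the members of the block and for the current anchors. Put

$$H=\lceil\log_2N^{d+1}\rceil,\qquad\alpha_j=2^{j-H},\qquad\eta=\frac1{4H+4},\qquad t_j=\frac12+2j\eta .$$

Let $\delta=K\Lambda^2/m$, with the constant supplied by Lemma 4.

**Algorithm Anchor**

Input: A stream of samples from $P$, and the parameters $\varepsilon$ and $M$.

Output: A structure $B$ and a distribution $P_a$ that factors along it.

Method:

1. Set $R=\emptyset$. For $j=0,\dots,H$, make a sweep. Call $e$ a *violator* if $R$ fails to cover it in at least a fraction $t_j$ of its batches. Select each violator independently with probability $\alpha_j$, and add the selected ones to $R$ when the sweep ends. Abort if the total number selected ever exceeds $N\Lambda^2$.
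2. Read one batch, whose empirical weights are denoted $\hat I_0$. Record $\hat I_0(f)$ for $f\in R$.
3. Make a last sweep. Admit $e$ if some $f\in R$ satisfies $|\hat I(e)-\hat I(f)|\le4\delta$ in all $T$ batches of $e$. Give $e$ the weight $\hat I_0(f)$ for one such $f$. Maintain a maximum-weight independent set $B$ of the admitted candidates, deleting a lightest member whenever a circuit forms.
4. Read one more batch. Estimate the conditional probabilities along $B$ by adding one to every count.

**End Algorithm Anchor**

Call a candidate $f$ *linked* to $e\in B^*$ if $(B^*\setminus\{e\})\cup\{f\}$ is a structure. For trees, this means that $e$ lies on the path of $B^*$ joining the ends of $f$. We use two facts about matroids.

* **(a)** Every structure has a bijection onto $B^*$ consisting of linked pairs (Brualdi [3]).
* **(b)** A set that spans $e\in B^*$ contains a candidate linked to $e$. Otherwise the set would lie in the span of $B^*\setminus\{e\}$.

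**Lemma 4**

For a suitable constant in $\delta$, the following hold with probability $1-o(1)$.

1. In every batch, whenever $f$ is linked to $e$, the gap $\Delta=I^*(e)-I^*(f)$ is nonnegative and
$$|\hat I(e)-\hat I(f)-\Delta|\le\Delta/2+\delta.\tag{13}$$
2. Every admitted $e$ receives a weight within $\delta\Lambda$ of $\hat I_0(e)$.

**Proof:** For a linked pair we first show that

$$\mathbb E\exp(i_f-i_e)\le1.\tag{14}$$

In $\mathcal O_d$, with $f=(v,A)$, the exponential equals $P(x_v\mid x_A)/P(x_v\mid x_1,\dots,x_{v-1})$, and (14) is immediate. In $\mathcal T$, let $f=\{y,z\}$ and $e=\{u,v\}$, with $y,u,v,z$ in this order along the path. By the Markov property, the expectation is at most

$$\sum P(x_y\mid x_u)P(x_u)\,P(x_z\mid x_v)P(x_v)\,\frac{P(x_y,x_z)}{P(x_y)P(x_z)}=1 .$$

Jensen's inequality now gives $\Delta\ge0$.

Next we truncate. Call $x$ *rare* if $P(x_v,x_A)<e^{-a\Lambda}$ for some candidate $(v,A)$, where $a$ is a large constant. The probability $\kappa$ of this is at most $(kN)^{d+1}e^{-a\Lambda}$. Let $\tilde i_e$ equal $i_e$ on non-rare points and zero on rare ones.

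Since $|i_e|\le|\log P(x_v,x_A)|$, we have $|\tilde i_e|\le a\Lambda$ and $\mathbb E\,i_e^2\le K$. Hence $|\mathbb E\tilde i_e-I^*(e)|\le K\sqrt\kappa$. The algorithm reads $e^{O(\Lambda)}$ samples. We may therefore choose $a$ so that $\sqrt\kappa\le1/m$ and, with probability $1-o(1)$, no rare sample occurs.

The empirical mutual information minus the batch average of $i_e$ equals $D_{v,A}-D_v-D_A$. Here each $D$ is the divergence of the indicated empirical marginal from the true one. By the method of types, with probability $1-o(1)$ all these divergences, in all batches, are at most $K\Lambda/m$. Thus

$$|\hat I(e)-\text{batch average of }\tilde i_e|\le K\Lambda/m.\tag{15}$$

For any two candidates, put $\xi=\tilde i_e-\tilde i_f$, and let $Y$ be its batch average. Suppose that the pair is linked. Then (14) gives $\mathbb E\exp(-\xi)\le1+\kappa$. The inequality $\exp(-\xi)\ge1-\xi+\xi^2/(2+|\xi|)$ yields

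$$\mathbb E\xi^2\le K\Lambda(\Delta+1/m).$$

By Bernstein's inequality and a union bound, with probability $1-o(1)$ every linked pair in every batch satisfies

$$|Y-\Delta|\le K\Lambda\sqrt{\Delta/m}+K\Lambda^2/m\le\Delta/2+K\Lambda^2/m .$$

Together with (15), this proves part 1.

For part 2, call an arbitrary pair *close* if $\mathbb EY^2\le72\delta^2$. For a close pair, both the mean and the standard deviation of $Y$ are $O(\delta)$. Bernstein's inequality and (15) then give, with probability $1-o(1)$,

$$|\hat I_0(e)-\hat I_0(f)|\le K\delta\sqrt\Lambda\le\delta\Lambda$$

for all close pairs simultaneously.

It remains to show that only close pairs pass the comparison in Step 3. The independent summands of $Y$ are bounded by $2a\Lambda/m\le\delta$. For a pair that is not close, expanding the fourth moment therefore gives $\mathbb EY^4\le K(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $|Y|>6\delta$ with probability at least $c$.

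By (15), passing requires $|Y|\le6\delta$ in $T$ independent batches. This has probability at most $(1-c)^T$, and a union bound over pairs finishes the proof. □

**Lemma 5**

With probability $1-o(1)$, Step 1 does not abort and every member of $B^*$ is admitted.

**Proof:** We analyse Step 1 without the abort rule. Let $R_j$ be the anchor set at the start of sweep $j$, and let $V_j$ be the set of violators in that sweep. Let $\pi_j(e)$ be the probability that $R_j$ fails to cover $e$ in a fresh batch. Since the anchor set grows, $\pi_{j+1}(e)\le\pi_j(e)$.

By Hoeffding's inequality, with probability $1-o(1)$ all the observed fractions are within $\eta$ of the corresponding $\pi_j(e)$. On this event, $e\in V_{j+1}$ implies

$$\pi_j(e)\ge\pi_{j+1}(e)\ge t_j+\eta>1/2,$$

and hence $e\in V_j$. Consequently,

$$|V_{j+1}|\le2\sum_{e\in V_j}\pi_{j+1}(e).\tag{16}$$

Condition on $R_j$ and $V_j$, and fix an independent batch. Go through $V_j$ in decreasing order of that batch's weights, revealing the selections one at a time. A candidate not covered by $R_{j+1}$ is not spanned by those selected before it. Each unspanned candidate is selected with probability $\alpha_j$, and then raises the rank of the selected set.

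The rank rises at most $N$ times. So the expected number of unspanned candidates is at most $N/\alpha_j$, which is the sampling argument of [12]. Averaging over the batch, the sum in (16) has expectation at most $N/\alpha_j$.

As long as the observed fractions remain accurate, the expected number selected in sweep $j+1$ is thus at most $2N\alpha_{j+1}/\alpha_j=4N$. In sweep 0 it is at most 1. There are $O(\Lambda)$ sweeps, so by Markov's inequality the limit $N\Lambda^2$ is exceeded with probability $o(1)$.

Now let $e\in B^*$. If $e\in V_H$, it becomes an anchor because $\alpha_H=1$, and it is admitted by comparison with itself. Otherwise, since $t_H<1$, it is covered in some batch. By (b), an anchor $f$ linked to $e$ has $\hat I(f)\ge\hat I(e)$ in that batch, and (13) gives $\Delta\le2\delta$. Applying (13) again shows that $|\hat I(e)-\hat I(f)|\le4\delta$ in every batch. Hence $e$ is admitted. □

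**Theorem 4**

Let $0<\varepsilon\le N$ and $M\ge N\Lambda^K$. Let $P$ belong to $\mathcal O_d$, or to $\mathcal T$ with $d=1$. Algorithm Anchor makes one pass, uses at most $M$ bits, and runs in time polynomial in $N$ and $1/\varepsilon$. It reads

$$s\lesssim\frac N\varepsilon\left(1+\frac{N^{d+1}}{M+(\varepsilon M/N)^{d+1}}\right)$$

samples, and its output satisfies $I(P,P_a)\le\varepsilon$ with probability $1-o(1)$.

**Proof:** By Lemma 5, the admitted candidates include $B^*$. So $B$ is a structure whose assigned weight is at least that of $B^*$. Part 2 of Lemma 4 gives

$$\sum_{e\in B^*}\hat I_0(e)-\sum_{f\in B}\hat I_0(f)\le2N\delta\Lambda .$$

Pair the two structures by (a). By (13) and Theorem 0, the left side is at least $\frac12I(P,P_B)-N\delta$. Therefore $I(P,P_B)\le KN\delta\Lambda=o(\varepsilon)$.

The error $I(P,P_a)$ equals $I(P,P_B)$ plus the average divergences of the estimated conditional distributions. For a binomial variable $G$ with parameters $h$ and $\pi$, we have $\mathbb E[\pi/(G+1)]\le1/(h+1)$. With Jensen's inequality, this bounds the expected divergence of the add-one estimate from $h$ observations by $(k-1)/(h+1)$. Applying the same bound to the counts of the parent values, Step 4 adds an expected error of at most $Nk^{d+1}/m=o(\varepsilon)$. Markov's inequality gives the stated accuracy.

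The anchors, their counters and the set $B$ occupy $\lesssim N$ bits. This leaves at least $M/2$ bits for a block, which can be used in two ways.

* Keep counters for each member of the block. Then $\lesssim1+N^{d+1}/M$ blocks suffice.
* Divide the features into sets of size at most $g=\lfloor cM/(Tm)\rfloor$, and store the raw values of $d+1$ sets at a time. The weights of their candidates are computed one by one from these values. If $g\ge1$, then $\lceil N/g\rceil^{d+1}$ blocks suffice.

If $g=0$, then $\varepsilon M/N\lesssim1$, and the first method already gives the required count. Each block takes $Tm\lesssim N/\varepsilon$ samples, and there are $H+2$ sweeps. Choosing the better method proves the sample bound. All steps take polynomial time. □

**Remark:** The proof never uses independence between different blocks of one sweep. Given $p\ge H+4$ passes, we may give each sweep its own part of the data and let $\lfloor p/(H+4)\rfloor$ blocks share their batches. Hence $s\lesssim(N/\varepsilon)(1+N^{d+1}/(pM))$ suffices for every $p$. This matches Theorem 3 when $\varepsilon\le N^{1-d}$. In particular, for trees and $\varepsilon\le1$, formula (2) holds for any number of passes, with $M$ replaced by $pM$.

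## 5 Conclusion

We have determined, up to logarithmic factors, the trade-off between samples and storage for learning a tree distribution over a bounded alphabet in one pass. For $\varepsilon\le1$ and storage between about $N$ and $N^2$ bits, the product of the two resources is $N^3/\varepsilon$. A different metric can make the edge weights cheaper to evaluate, but no procedure can remove the quadratic storage without taking more samples.

For dependences of higher order with a known ordering, the trade-off has a second regime, in which raw samples are a better use of storage than counters. The lower bound applies equally when the ordering is unknown, but for $d\ge2$ we have no matching procedure in that case. We have also not determined the trade-off for distributions outside the assumed family, or the full trade-off for several passes when $\varepsilon>N^{1-d}$.

## Appendix

Write $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The total variation distance is at most $h$. We use the following inequality of Jayram [11], in the form employed in [2].

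Suppose that several parties have independent inputs and private random bits, and communicate on a common blackboard. Each input has either a null or an alternative distribution. Let $\Pi_0$, $\Pi_{\rm all}$ and $\Pi_j$ be the distributions of the transcript when no party, every party, and only party $j$ has the alternative. Then, for an absolute constant $K$,

$$h^2(\Pi_{\rm all},\Pi_0)\le K\sum_jh^2(\Pi_j,\Pi_0).\tag{17}$$

**Proof of Theorem 2**

We may assume $s\le n^r/\rho^2$. Divide the samples into consecutive segments of length $\tau=\lceil c/(\rho^2\Lambda)\rceil$, the last possibly shorter. By (4), the number $b$ of segments satisfies $b\lesssim\rho^2s$.

Give each segment to one party. The parties simulate the learner by writing down its state after each segment of each pass. The transcript $\Pi$ has at most $pbM$ bits. Detection and (17) imply

$$c\,n^r\le\sum_{j=1}^b\sum_e\mathbb E\big(\sqrt{L_{j,e}}-1\big)^2.\tag{18}$$

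Here $L_{j,e}$ is the conditional expectation, given $\Pi$, of the product of $1+\rho\phi_e(X^t)$ over segment $j$.

Fix a segment, and let $G_t$ be the partial products, with $G_0=1$. The full product equals $1+\rho\sum_tG_{t-1}\phi_e(X^t)$. Define $Z_e$ by (5), with $w_t(e)=\min(G_{t-1},2)$.

We have $\log G_t\le\rho\sum_{u\le t}\phi_e(X^u)$. For small enough $c$, Hoeffding's maximal inequality therefore shows that a weight is truncated with probability at most $\gamma$, under both $P_0$ and $P_e$. Hence the full product differs from $1+Z_e$ by at most $4\tau\gamma$ in $L^1$.

Put $z_e=\mathbb E[Z_e\mid\Pi]$. We use the elementary inequalities

$$(\sqrt L-1)^2\le\min(|L-1|,|L-1|^2),\qquad\min(|z+y|,|z+y|^2)\le4\min(|z|,z^2)+2|y|.$$

They give

$$\mathbb E(\sqrt{L_{j,e}}-1)^2\le4\,\mathbb E\min(|z_e|,z_e^2)+8\tau\gamma .$$

Transcripts with $\Pr(\mathcal B\mid\Pi)>n^{-r}$ have probability at most $n^r\gamma$. Since $|z_e|\le2\tau$, these transcripts and the terms $8\tau\gamma$ together contribute $o(1)$ to (18).

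For any other transcript, apply Lemma 2 to the conditional distribution of the segment. If its divergence from the uniform distribution is $J$, then summing (7) over $f\le n^r$ gives

$$\sum_ez_e^2\lesssim\rho^2J(\tau+n^{r-1})\lesssim J(1+\rho^2n^{r-1}).$$

The mean of $J$ is the mutual information between the segment and $\Pi$. The segments are independent, so these mutual informations sum to at most the entropy of $\Pi$, which is at most $pbM$. Thus (18) yields

$$n^r\lesssim pM\rho^2s\,(1+\rho^2n^{r-1}),$$

which is the stated bound. □
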